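# The Number of Arcs Needed for Near-Optimal Process Flexibility with Plant–Product Specific Margins

Claude

*Autonomous unpublished manuscript*

**Problem definition:** When all sales are equally valuable, sparse flexibility designs perform almost as well as full flexibility. We ask how many arcs are needed when the margin depends on both the product and the plant, and when plants and products have arbitrary sizes.

**Academic/practical relevance:** Wang, Wang and Zhang (2022) analyze designs with product-dependent margins and leave pair-specific margins open. The related guarantees for stochastic matching concern nodes of unit size.

**Methodology:** We penalize the dual of the production problem, place random floors on some shadow prices, and bound the entropy of the resulting flows with a logarithmic Sobolev inequality.

**Results and managerial implications:** Suppose that demands are independent and that each varies within a factor $\kappa$ of its own lower bound. For arbitrary nonnegative margins and arbitrary sizes, a system with $m$ plants and $n$ products has a design with $(m+n)\exp(O(\kappa^2/\epsilon^2))$ arcs that earns a $1-\epsilon$ fraction of the expected profit of full flexibility. A randomized algorithm finds such a design from demand samples in polynomial time. For every fixed $\kappa>1$ and small $\epsilon$, some systems need $(m+n)\exp(\Omega(1/\epsilon^2))$ arcs, even with only two margin values. A bounded number of arcs per node therefore still suffices, but accuracy can be exponentially expensive. No bound linear in $m+n$ holds for arbitrarily correlated demands or for the worst-case profit ratio.

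*Key words:* Process flexibility; Margin differentials; Sparse designs; Logarithmic Sobolev inequality.

## 1. Introduction

A manufacturer must decide which plants to equip for which products before it knows demand. Each additional capability is costly, so the firm would like a small set of them that earns nearly as much as making everything everywhere. Jordan and Graves (1995) observed that a few well-placed capabilities go a long way. Later theory confirmed this for sales measured in units: under mild conditions, an average degree of order $\ln(1/\epsilon)$ achieves a $1-\epsilon$ fraction of the sales of full flexibility (Chen et al. 2015, 2019).

Firms care about profit, however, and the same product earns different margins at plants with different labor, freight and tariff costs. This changes the design problem. With equal margins, any idle plant is a good partner for any product in short supply, and a design only has to be well connected. With pair-specific margins, the best partner of a product depends on shadow prices, which respond to demand throughout the network. Different demand outcomes can then call for almost disjoint sets of arcs.

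Wang et al. (2022) study general unbalanced and asymmetric systems in which the margin depends on the product, and they name pair-specific margins as a direction for future research. We determine how sparse a near-optimal design can be in that more general model.

### 1.1. Main Results and Contributions

Call a design *$\epsilon$-optimal* if its expected profit is at least $1-\epsilon$ times that of full flexibility. Consider all systems whose demands are independent and satisfy $l_i\le D_i\le\kappa l_i$ for some numbers $l_i>0$. The capacities, the scales $l_i$ and the nonnegative margins are unrestricted. Let $\Delta(\kappa,\epsilon)$ be the supremum, over these systems, of the number of arcs in a smallest $\epsilon$-optimal design divided by $m+n$. Our main result is that, for every fixed $\kappa>1$,

$$\ln\Delta(\kappa,\epsilon)=\Theta(\epsilon^{-2})\qquad\text{as }\epsilon\to0. \tag{1}$$

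In Section 3, we prove the structural result behind the upper bound. Each such system has a single production plan $q$ for which restricting every flow to at most $\exp(O(\kappa^2/\epsilon^2))$ times its value in $q$ loses at most an $\epsilon$ fraction of expected profit (Theorem 1).

In Section 4, we turn this plan into a design by solving one linear program and sampling arcs (Theorem 2). We also cover bounded independent demands that can vanish, with an additive guarantee, and independent demands with small tails outside $[l_i,\kappa l_i]$ (Corollary 1).

In Section 5, we prove the lower bound in (1) using any two distinct margin values (Theorem 3). We also adapt a known induced-matching argument to show that correlated or adversarial demand can require superlinearly many arcs (Proposition 2).

### 1.2. Literature Review

For the sales objective, Chou et al. (2011) use graph expanders to obtain sparse designs that are near-optimal in every demand scenario of bounded variation. Chen et al. (2015) obtain average degree $O(\ln(1/\epsilon))$ for symmetric systems with random demand. Chen et al. (2019) extend this bound to unequal sizes under regularity conditions, and Li et al. (2026) study the optimality of random regular graphs.

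The closest work in the flexibility literature is Chou et al. (2010). They show by constraint sampling that linearly many arcs suffice if the optimal flows are bounded by a constant multiple of their means. This condition can fail with pair-specific margins. Theorem 1 implies that, in our model, it always holds for some *near-optimal* flows. Mak and Shen (2009) and Feng et al. (2017) develop computational methods for designs with heterogeneous costs.

The closest guarantees elsewhere concern sparsifiers for stochastic matching. For independently realized edges, Behnezhad and Derakhshan (2020) obtain bounded degree with arbitrary weights, and Derakhshan et al. (2026) make its dependence on the realization probability optimal. Behnezhad (2026) obtains degree polynomial in $1/\epsilon$ for unweighted graphs. For unweighted matching with independent vertex arrivals, Ahmadian et al. (2026) show that $O(\epsilon^{-2})$ edges per request suffice and that $\epsilon^{-2+o(1)}$ can be necessary. All nodes in these models have unit size, and the last two proofs use the fact that one random input changes only a bounded amount of free capacity. In a production system, one large product can occupy or release arbitrarily many small plants. Theorem 3 shows that polynomial bounds then become false, even with margins zero and one.

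We borrow several ideas. Our price comparisons are instances of the lattice method of Topkis (1978). The random price floors are similar in spirit to the pinning method of Montanari (2008) and to the perturbed vertex weights of Behnezhad (2026). Encoding a general distribution by the binary digits of its quantile follows Bourgain et al. (1992). Sampling arcs and discarding overloaded nodes is standard in stochastic matching. The lattice in Theorem 3 is related to the induced matchings of Fischer et al. (2002), and Ahmadian et al. (2026) also use independent inputs to select a hidden set of useful edges.

## 2. Model

There is a set $I$ of $n$ products and a disjoint set $J$ of $m$ plants. Plant $j$ has capacity $C_j>0$. A unit of product $i$ made at plant $j$ earns a margin $p_{ij}\ge0$. A *design* is a subset $\mathcal A$ of the full flexibility design $\mathcal F=I\times J$.

A *plan for demand $d$* is a vector $x\ge0$ satisfying $\sum_jx_{ij}\le d_i$ for all $i$ and $\sum_ix_{ij}\le C_j$ for all $j$. The profit of a design is

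$$g(\mathcal A,d)=\max\{p\cdot x:\ x\text{ is a plan for }d\text{ supported on }\mathcal A\}.$$

For a vector $c\ge0$ of arc limits, we also define

$$G(c,d)=\max\{p\cdot x:\ x\text{ is a plan for }d,\ x\le c\}.$$

### 2.1. Notation

We write $e=(i,j)$ for an arc, $v$ for a node of either kind, and $a_+=\max\{a,0\}$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Arcs with zero margin never need to carry flow, so sums over $e$ range over arcs with $p_e>0$. The entropy of a bounded random variable $Y\ge0$ is

$$\operatorname{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb E[Y]\ln\mathbb E[Y].$$

### 2.2. Demand and Performance Measure

Let $D$ be the random demand vector and let $\Pi=\mathbb E\,g(\mathcal F,D)$. Thus $\mathcal A$ is $\epsilon$-optimal when $\mathbb E\,g(\mathcal A,D)\ge(1-\epsilon)\Pi$.

**Assumption 1.** *The demands are independent, and there are numbers $l_i>0$ and $\kappa\ge1$ such that $l_i\le D_i\le\kappa l_i$ for every $i$.*

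The distributions may differ across products and may be discrete or degenerate.

Under Assumption 1, fix an optimal plan $x^0$ for $g(\mathcal F,l)$, together with optimal dual prices $\rho$ for the products and $z^0$ for the plants. Put $Z=\kappa\,g(\mathcal F,l)$. Dividing a plan for $\kappa l$ by $\kappa$ gives a plan for $l$. This observation and duality yield

$$g(\mathcal F,\kappa l)\le Z,\qquad \sum_i\kappa l_i\rho_i\le Z,\qquad Z\le\kappa\Pi. \tag{2}$$

## 3. Near-Optimal Production within a Multiple of One Plan

**Theorem 1.** *Suppose that Assumption 1 holds, and let $0<\epsilon<1$. Put*

$$\nu^*=\lceil(200\kappa/\epsilon)^2\rceil,\qquad \Lambda(\kappa,\epsilon)=\lceil2\kappa\exp(\nu^*)\rceil.$$

*There is a plan $q$ for demand $l$ such that $\mathbb E\,G(\Lambda(\kappa,\epsilon)q,D)\ge(1-\epsilon)\Pi$.*

To connect this with the condition of Chou et al. (2010), let $x(D)$ attain $G(\Lambda q,D)$, and drop the arcs with $\mathbb Ex_e(D)<\epsilon q_e$. The additional loss is at most $\epsilon\,p\cdot q\le\epsilon\Pi$. Every remaining flow is at most $\Lambda/\epsilon$ times its mean.

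The rest of this section develops the ingredients of the proof under Assumption 1. All proofs appear in Appendix A.

### 3.1. Penalized Shadow Prices

Fix $s\in(0,1)$ and arc weights $w\ge0$. For product prices $y$ and plant prices $z$, the *surplus* of arc $e=(i,j)$ is $\sigma_e=p_e-y_i-z_j$. The usual dual problem requires $\sigma_e\le0$. We instead let the arc carry the flow $\phi_e(\sigma_e)$, where

$$\phi_e(\sigma)=x^0_e\min\Big\{1,\Big(1+\frac{\sigma}{sp_e}\Big)_+\Big\}+w_e\sigma_+ .$$

The first term keeps the base plan $x^0$ available. The second supplies additional flow in proportion to the surplus. Define

$$Q_e(\sigma)=\int_{-\infty}^{\sigma}\phi_e(a)\,da,\qquad \Phi_b(y,z)=\sum_ib_iy_i+\sum_jC_jz_j+\sum_eQ_e(\sigma_e).$$

A *state* $(b,\theta)$ consists of demands $l\le b\le\kappa l$ and price floors $0\le\theta\le\rho$. We use the coordinates $u=(y,-z)$. The *price vector* of a state is the coordinatewise least $u$ that minimizes $\Phi_b$ subject to $y\ge\theta$ and $z\ge0$. At this vector, write

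$$S_e=(\sigma_e)_+,\qquad X_e=\phi_e(\sigma_e),\qquad L_v=\sum_{e\ni v}X_e .$$

**Lemma 1.** *The price vector exists and has the following properties.*

*(a) $L_i\le b_i$, with equality if $y_i>\theta_i$. Likewise, $L_j\le C_j$, with equality if $z_j>0$.*

*(b) The vector $u$ is nonincreasing in $b$. Raising each floor by an amount in $[0,t]$ raises each $u_v$ by an amount in $[0,t]$.*

*(c) $y\le\rho$.*

We now randomize the state, independently across products. With probability $1-s$, product $i$ has state $(D_i,0)$. With probability $s$, it is *pinned*: its demand is $\kappa l_i$ and its floor is uniform on $[0,\rho_i]$. Pinning is used only in the analysis. Let $V(w)$ be the expected minimum of $\Phi_b$ in this random state.

**Lemma 2.** *We have $\Pi\le\sup_wV(w)\le2Z$. Moreover, for every $w\ge0$, the limits $c_e=x^0_e+w_ep_e$ satisfy $\mathbb E\,G(c,D)\ge V(w)-2sZ$.*

### 3.2. An Entropy Bound

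The entropy of $S_e^2$ is large relative to its mean when the arc has substantial surplus only in rare states. The next result, which is the main step of the paper, limits how much of the network can behave in this way.

**Proposition 1.** *For any $w\ge0$, let $\alpha=\sum_ew_e\mathbb ES_e^2$. Then*

$$\sum_ew_e\operatorname{Ent}(S_e^2)\le8\sqrt{Z\alpha/s}.$$

To prove it, we vary one product $k$ and hold the other states fixed. Let $u(t)$ be the least minimizer when $y_k$ is fixed at $t$. This vector does not depend on $b_k$. Define $S_e(t)$, $X_e(t)$ and $L_v(t)$ accordingly.

**Lemma 3.** *Every $u_v(t)$ is nondecreasing and 1-Lipschitz, and $L_k(t)$ is nonincreasing. For $t_0<t_1$ and $\lambda>0$,*

$$\sum_ew_e\big(S_e(t_1)-S_e(t_0)\big)^2\le8\lambda\big(L_k(t_0)-L_k(t_1)\big)+\frac1\lambda\sum_{e=(i,j)}w_e\int_{t_0}^{t_1}S_e^2\,(u_i'+u_j')\,dt .$$

The first term is proportional to the size of product $k$. The second measures how far that product moves the prices at arcs with positive surplus. Pinning lets us sum the second term over all products, because raising all floors by $t$ raises no coordinate of $u$ by more than $t$.

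The following lemma converts Lemma 3 into an entropy bound for any distribution.

**Lemma 4.** *Let $f_1,\dots,f_r$ be continuous on $[a,b]$. Suppose that $M$ is nondecreasing and that $\sum_h(f_h(t)-f_h(t'))^2\le|M(t)-M(t')|$ for all $t,t'\in[a,b]$. Then every random variable $T$ with values in $[a,b]$ satisfies*

$$\sum_h\operatorname{Ent}(f_h(T)^2)\le M(b)-M(a).$$

Theorem 1 follows by charging for the weights $w$ at a rate proportional to $\exp(-\nu)$. At the best weights, a substantial surplus on a weighted arc is exponentially rare, so the total entropy is at least of order $\nu\alpha$ unless $\alpha$ is already negligible. Proposition 1 then gives $\alpha=O(Z/(s\nu^2))$. The quantity $\alpha$ also bounds the gain from lowering the charge by one step, and these gains are summable over $\nu$.

## 4. Generating Sparse Flexibility Designs

The function $G(\Lambda q,d)$ is the value of a linear program in which $q$ appears linearly. We can therefore optimize $q$ on demand samples and then sample arcs according to it.

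**Algorithm 1.** The inputs are $p,C,l,\kappa,\epsilon$ and access to independent samples of $D$.

1. Set $\eta=\epsilon/28$ and $\Lambda=\Lambda(\kappa,\eta)$. Draw $K=\lceil\kappa^2(mn+3)/\eta^2\rceil$ samples $d^1,\dots,d^K$.
2. Maximize $K^{-1}\sum_hp\cdot x^h$ over plans $q$ for $l$ and plans $x^h$ for $d^h$, subject to $x^h\le\Lambda q$ for all $h$.
3. Include each arc $e=(i,j)$ independently with probability
$$\pi_e=\min\big\{1,\ \eta^{-3}\Lambda q_e(1/l_i+1/C_j)\big\}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, and let $0<\epsilon<1$. With probability at least $0.49$, Algorithm 1 returns an $\epsilon$-optimal design with at most*

$$4\eta^{-3}\Lambda\,(m+n)=(m+n)\exp\big(O(\kappa^2/\epsilon^2)\big)$$

*arcs. The implied constant is absolute.*

The number $\Lambda$ has $O(\kappa^2/\epsilon^2)$ bits. For rational data, the running time is thus polynomial in the encoding length of the data and samples, in $\kappa$, and in $1/\epsilon$.

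Assumption 1 excludes demands that vanish or are unbounded. The next result relaxes it in two ways.

**Corollary 1.** *Let the demands be independent and nonnegative, and let $0<\epsilon<1$.*

*(a) If $D_i\le h_i$ for all $i$, some design with $(m+n)\exp(O(\epsilon^{-2}))$ arcs has expected profit at least $\Pi-\epsilon\sum_ih_i\max_jp_{ij}$.*

*(b) Suppose that, for some $l_i>0$ and $\kappa\ge1$, we have $\Pr(D_i<l_i)\le\epsilon$ and $\mathbb E(D_i-\kappa l_i)_+\le\epsilon\,\mathbb ED_i<\infty$ for all $i$. Then some design with $(m+n)\exp(O(\kappa^2/\epsilon^2))$ arcs is $3\epsilon$-optimal.*

Part (a) gives a relative guarantee in a familiar setting. Suppose that $h_i=\kappa\,\mathbb ED_i$, total capacity covers total mean demand, and all margins lie in $[P,\Gamma P]$ with $P>0$. Full flexibility can always serve $D/\kappa$, so the loss in part (a) is at most $\epsilon\kappa^2\Gamma\Pi$.

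## 5. Limits of Sparse Designs

In this section, every margin takes one of two fixed values $0\le P_L<P_H$.

### 5.1. Independent Demands

**Theorem 3.** *Fix $\kappa>1$ and $0\le P_L<P_H$. There is $c>0$ such that, for all sufficiently small $\epsilon$, there are arbitrarily large systems satisfying Assumption 1, with margins in $\{P_L,P_H\}$, in which every $\epsilon$-optimal design has at least $(m+n)\exp(c/\epsilon^2)$ arcs.*

Theorems 2 and 3 together prove (1).

In the construction, small products with deterministic demand and small plants occupy an $r$-dimensional lattice. There are also $r$ large products with two-point demands. Each large product creates an imbalance along one coordinate of the lattice. To relieve all these imbalances, the firm must shift production in the direction of a random vector in $\{-1,1\}^r$. Doing so is worth a fraction of order $r^{-1/2}$ of total profit. It requires arcs that are well aligned with the random direction, and a fixed arc is well aligned with probability only $\exp(-\Omega(r))$.

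### 5.2. Worst-Case and Correlated Demands

One may hope for a design that is close to full flexibility throughout a symmetric uncertainty set, as expanders are for the sales objective. With pair-specific margins, linearly many arcs do not suffice for this. The proof adapts the induced-matching lower bounds of Goel et al. (2012) and Assadi and Bernstein (2019).

**Proposition 2.** *Fix $0\le P_L<P_H$. There are $\epsilon_0,c>0$ with the following property. For infinitely many $n$, there are a system with $m=n$ and margins in $\{P_L,P_H\}$, and a correlated demand $D\in[1,2]^n$, such that every design with at most $n^{1+c/\ln\ln n}$ arcs has expected profit at most $(1-\epsilon_0)\Pi$. In particular, every such design satisfies*

$$\min_{d\in[1,2]^n}\frac{g(\mathcal A,d)}{g(\mathcal F,d)}\le1-\epsilon_0 .$$

## 6. Concluding Remarks

For independent demands that vary within a fixed factor, a bounded number of arcs per node earns nearly the profit of full flexibility, whatever the margins and sizes. The number required in the hardest systems is $\exp(\Theta(\epsilon^{-2}))$. This contrasts with the logarithmic dependence for equal margins and the polynomial dependence for unweighted matching with unit sizes.

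Our constants are large, as are the systems in Theorem 3. The results describe how the need for flexibility scales and do not prescribe a budget for a small network.

Three questions remain open. We have not determined the best dependence on $\kappa$. We have not proved a relative guarantee for unrestricted margins when demands vanish with substantial probability. Finally, Proposition 2 uses strong dependence among the demands, and it would be useful to know which weaker forms of dependence still permit linearly many arcs.

## Appendix A: Proofs

We use two standard facts about entropy (Gross 1975; Boucheron et al. 2013, Chapters 4 and 5).

- **Tensorization.** If $Y\ge0$ is a bounded function of independent variables, then $\operatorname{Ent}(Y)\le\sum_k\mathbb E\operatorname{Ent}_k(Y)$. Here $\operatorname{Ent}_k$ is entropy in the $k$th variable with the others fixed.
- **Logarithmic Sobolev inequality.** If $\omega$ is uniform on $\{0,1\}^N$, and $\omega^{(a)}$ is $\omega$ with bit $a$ flipped, then $\operatorname{Ent}(f(\omega)^2)\le\frac12\sum_a\mathbb E(f(\omega)-f(\omega^{(a)}))^2$ for every real function $f$.

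**Proof of Lemma 1.** The function $\Phi_b$ is convex, continuously differentiable, and coercive on the feasible set. Its first-order conditions are the statements in (a).

Since $\sigma_e=p_e-u_i+u_j$ and $Q_e$ is convex, $\Phi_b$ is submodular in $u$. Its minimizers therefore form a nonempty compact lattice, which has a least element. This element is a measurable function of the state. Indeed, it is the limit as $\eta\downarrow0$ of the unique minimizer of $\Phi_b+\eta\|u+M\mathbf 1\|^2$, for a sufficiently large constant $M$.

We next prove a comparison principle. Let $u$ and $u'$ be the least minimizers of $\Phi_b$ and $\Phi_{b'}$ on boxes $B$ and $B'$. Suppose that $b\ge b'$ and that each endpoint of $B$ is at most the corresponding endpoint of $B'$. Then $u\wedge u'\in B$, $u\vee u'\in B'$, and

$$\Phi_b(u\wedge u')+\Phi_{b'}(u\vee u')\le\Phi_b(u)+\Phi_{b'}(u').$$

Hence $u\wedge u'$ minimizes $\Phi_b$ on $B$, which gives $u\le u'$.

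Also, $\Phi_b(u+t\mathbf1)-\Phi_b(u)$ does not depend on $u$. Translating a box by $t\mathbf1$ therefore translates its least minimizer by $t\mathbf1$. By comparison, raising the endpoints of a box by amounts in $[0,t]$ raises each coordinate of the least minimizer by an amount in $[0,t]$. This proves (b).

At the prices $(\rho,z^0)$, all surpluses are nonpositive, and they vanish on the support of $x^0$. The corresponding flow is thus exactly $x^0$. By complementary slackness, $(\rho,z^0)$ minimizes $\Phi_l$ over $y,z\ge0$, and hence also over $y\ge\theta$, $z\ge0$. So $y\le\rho$ in state $(l,\theta)$, and (b) gives (c). $\square$

**Proof of Lemma 2.** Evaluating $\Phi_b$ at $(\rho,z^0)$ gives $V(w)\le Z+\frac s2\,p\cdot x^0\le2Z$.

Let $x$ be an optimal plan for $g(\mathcal F,b)$, and suppose that all $w_e>0$. Since $Q_e(\sigma)\ge w_e\sigma_+^2/2\ge x_e\sigma-x_e^2/(2w_e)$, all nonnegative prices satisfy

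$$\Phi_b(y,z)\ge g(\mathcal F,b)-\sum_e\frac{x_e^2}{2w_e}.$$

We have $b\ge D$ and $x_{ij}\le C_j$. Letting all weights tend to infinity gives $\sup_wV(w)\ge\Pi$.

Now consider the state $(D,0)$, with no pinned products. By Lemma 1(a), $X$ is a plan for $D$, and

$$\min\Phi_D=p\cdot X+\sum_e\big(Q_e(\sigma_e)-\sigma_e\phi_e(\sigma_e)\big).$$

Each summand equals $-\int_{-\infty}^{\sigma_e}a\,\phi_e'(a)\,da$, which is at most $sp_ex_e^0/2$. Since $\sigma_e\le p_e$, we also have $X\le c$. Hence $\min\Phi_D\le G(c,D)+sZ/2$.

Starting from this minimizer, raise $y_k$ to $\rho_k$ for every product $k$ that is pinned in the random state. Lemma 1(c) ensures that no price decreases, so no term $Q_e$ increases. The new prices are feasible for the random state. The linear part of the objective increases by at most $\sum_{k\text{ pinned}}\kappa l_k\rho_k$, whose mean is at most $sZ$ by (2). Therefore $V(w)\le\mathbb E\,G(c,D)+2sZ$. $\square$

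**Proof of Lemma 3.** The comparison principle in the proof of Lemma 1 applies to boxes whose $k$th side is $[t,t]$. It shows that each $u_v(t)$ is nondecreasing and 1-Lipschitz. All flows and loads are consequently Lipschitz in $t$.

*Step 1: The loads are monotone.* The conditions in Lemma 1(a) hold at every node other than $k$. Let $t<t'$.

Consider a product $i\ne k$. If its price strictly increases, then $L_i(t')=b_i\ge L_i(t)$. If its price is unchanged, its load cannot decrease, because plant prices weakly fall. So $L_i$ is nondecreasing.

Consider a plant $j$. If its price strictly falls, then $L_j(t)=C_j\ge L_j(t')$. If its price is unchanged, its load cannot increase, because product prices weakly rise. So $L_j$ is nonincreasing.

Since $\sum_iL_i=\sum_jL_j$, the load $L_k$ is nonincreasing. It follows that any continuous functions $\xi_v:[t_0,t_1]\to[0,\lambda]$ satisfy

$$\sum_{e=(i,j)}\int_{t_0}^{t_1}(\xi_j-\xi_i)X_e'\,dt=\int_{t_0}^{t_1}\Big(\sum_j\xi_jL_j'-\sum_i\xi_iL_i'\Big)dt\le\lambda\big(L_k(t_0)-L_k(t_1)\big). \tag{A.1}$$

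*Step 2: Decreases in surplus.* Choose

$$\xi_v(t)=\lambda\Big(1-\exp\Big(-\frac{u_v(t)-u_v(t_0)}{\lambda}\Big)\Big),$$

and let $T_e$ be the term of arc $e$ on the left of (A.1). Fix $e=(i,j)$, and write $\sigma_0=\sigma_e(t_0)$, $S_0=S_e(t_0)$ and $S_1=S_e(t_1)$. Define

$$\tau(t)=\frac{u_i(t)+u_j(t)-u_i(t_0)-u_j(t_0)}{2\lambda},\qquad B(t)=\int_{\sigma_0}^{\sigma_e(t)}2\lambda\sinh\Big(\frac{a-\sigma_0}{2\lambda}\Big)\phi_e'(a)\,da .$$

We have $|\sinh a|\ge|a|$, and $\phi_e'(a)\ge w_e\mathbf 1\{a>0\}$ almost everywhere. Hence

$$B(t)\ge\tfrac12w_e\big(S_e(t)-S_0\big)^2 .$$

Moreover, $\xi_j-\xi_i=2\lambda\exp(-\tau)\sinh((\sigma_e-\sigma_0)/(2\lambda))$. Integration by parts gives

$$T_e=\int_{t_0}^{t_1}\exp(-\tau)B'\,dt=\exp(-\tau(t_1))B(t_1)+\int_{t_0}^{t_1}B\exp(-\tau)\tau'\,dt\ge0 .$$

Put $A_e=w_e\int_{t_0}^{t_1}S_e^2\tau'\,dt$. Using $\exp(-\tau)\le1$ and $(S-S_0)^2+S^2\ge S_0^2/2$, we obtain

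$$2T_e+A_e\ge w_e\Big[\exp(-\tau(t_1))(S_1-S_0)^2+\big(1-\exp(-\tau(t_1))\big)\frac{S_0^2}{2}\Big]\ge\frac{w_e}{2}(S_0-S_1)_+^2 .$$

*Step 3: Increases in surplus.* Repeat Step 2 with $u_v(t_1)-u_v(t)$ in place of $u_v(t)-u_v(t_0)$, and call the resulting term $\tilde T_e$. Let $\tilde\tau=\tau(t_1)-\tau$, and define $\tilde B$ like $B$, with $\sigma_e(t_1)$ in place of $\sigma_0$. Then

$$\tilde T_e=-\int_{t_0}^{t_1}\exp(-\tilde\tau)\tilde B'\,dt=\exp(-\tau(t_1))\tilde B(t_0)+\int_{t_0}^{t_1}\tilde B\exp(-\tilde\tau)\tau'\,dt\ge0 .$$

The same estimate gives $2\tilde T_e+A_e\ge\frac12w_e(S_1-S_0)_+^2$.

Whichever sign $S_1-S_0$ has, we conclude that $w_e(S_1-S_0)^2\le4T_e+4\tilde T_e+2A_e$. Summing over $e$ and applying (A.1) twice proves the lemma. $\square$

**Proof of Lemma 4.** First suppose that $T=t_\omega$, where $t_0\le\dots\le t_{2^N-1}$ and $\omega$ is uniform on $\{0,\dots,2^N-1\}$. Identify $\omega$ with its binary digits.

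Flipping the digit of value $2^j$ partitions the indices into $2^{N-1}$ pairs. Each gap between consecutive indices is spanned by at most $2^j$ of these pairs. The mean absolute change in $M(T)$ under this flip is therefore at most $2^{j-N+1}(M(b)-M(a))$. The logarithmic Sobolev inequality gives

$$\sum_h\operatorname{Ent}(f_h(T)^2)\le\frac12\sum_{j=0}^{N-1}2^{j-N+1}\big(M(b)-M(a)\big)\le M(b)-M(a).$$

Every distribution on $[a,b]$ is a weak limit of distributions of this form. The general case follows from the continuity of the $f_h$. $\square$

**Proof of Proposition 1.** Fix a product $k$ and the states of all other products. Whatever the state of $k$, the price vector equals $u(y_k)$. If $\rho_k=0$, this vector is constant by Lemma 1(c), and $k$ contributes no conditional entropy. Assume that $\rho_k>0$.

Let $t_*$ be the value of $y_k$ when $k$ has state $(\kappa l_k,0)$. By Lemma 1, $y_k$ always lies in $[t_*,\rho_k]$, and $L_k(t_*)\le\kappa l_k$. Fix $\gamma>0$ and take $\lambda=\gamma\rho_k$. The right side of Lemma 3 is the increment of a nondecreasing function, so Lemma 4 yields

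$$\sum_ew_e\operatorname{Ent}_k(S_e^2)\le8\gamma\kappa l_k\rho_k+\frac1{\gamma\rho_k}\sum_ew_e\int_{t_*}^{\rho_k}S_e^2(u_i'+u_j')\,dt . \tag{A.2}$$

When $b_k=\kappa l_k$, the minimum of $\Phi_b$ over the other prices is a convex function of $y_k$ with least minimizer $t_*$. When $k$ is pinned, we therefore have $y_k=\max\{\theta_k,t_*\}$. The pinned states have density $s/\rho_k$ in $\theta_k$. Thus the last term of (A.2) equals

$$\frac1{\gamma s}\,\mathbb E_k\Big[\mathbf1\{k\text{ pinned}\}\sum_ew_eS_e^2\,\frac{\partial(u_i+u_j)}{\partial\theta_k}\Big],$$

where $\mathbb E_k$ averages over the state of $k$.

Now condition on the demands and on the set of pinned products. By Lemma 1(b), $u$ is Lipschitz in the floors and hence differentiable almost everywhere. Raising all the random floors together shows that, almost surely,

$$\sum_{k\text{ pinned},\ \rho_k>0}\frac{\partial u_v}{\partial\theta_k}\le1\qquad\text{for every node }v.$$

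Take expectations in (A.2) and sum over $k$. Tensorization and (2) give

$$\sum_ew_e\operatorname{Ent}(S_e^2)\le8\gamma Z+\frac{2\alpha}{\gamma s}.$$

The infimum of the right side over $\gamma>0$ is $8\sqrt{Z\alpha/s}$. $\square$

**Proof of Theorem 1.** We may assume that some margin is positive. Set $s=50/\sqrt{\nu^*}\le1/4$. For each integer $\nu\ge\nu^*$, put $\beta=\exp(-\nu)$ and

$$W_\nu=\max_{w\ge0}\Big\{V(w)-\frac\beta2\sum_ew_ep_e^2\Big\}.$$

The function $V$ is bounded, and it is Lipschitz because $0\le(\sigma_e)_+\le p_e$ at all feasible prices. The maximum is thus attained at some $w^\nu$. Let $\alpha_\nu$ be the corresponding value of $\alpha$.

*Step 1: First-order conditions.* If $w_e>0$, all minimizers of $\Phi_b$ in a given state have the same value of $(\sigma_e)_+$. This is because $\sigma_+^2$ is affine on an interval only when $\sigma_+$ is constant there. Danskin's envelope theorem and bounded convergence give $\partial V/\partial w_e=\frac12\mathbb ES_e^2$. At $w=w^\nu$, it follows that

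$$\mathbb ES_e^2=\beta p_e^2\ \text{ whenever }w_e>0,\qquad\text{and so}\qquad\alpha_\nu=\beta\sum_ew_ep_e^2 . \tag{A.3}$$

*Step 2: A bound on $\alpha_\nu$.* By (A.3), every arc with $w_e>0$ has

$$\operatorname{Ent}(S_e^2)=\mathbb E\Big[S_e^2\ln\frac{S_e^2}{\beta p_e^2}\Big].$$

When $S_e\ge\beta^{1/4}p_e$, the logarithm is at least $\nu/2$. In all other states, the expression inside the expectation is at least $-\beta p_e^2$. Since $w_eS_e\le X_e$ and $X$ is a plan for $\kappa l$,

$$\sum_ew_e\mathbb E\big[S_e^2\,\mathbf1\{S_e<\beta^{1/4}p_e\}\big]\le\beta^{1/4}\,\mathbb E[p\cdot X]\le\beta^{1/4}Z .$$

Proposition 1 now implies

$$\frac\nu2\big(\alpha_\nu-\beta^{1/4}Z\big)-\alpha_\nu\le8\sqrt{Z\alpha_\nu/s}.$$

If $\alpha_\nu\ge2\beta^{1/4}Z$, the left side is at least $\nu\alpha_\nu/8$, since $\nu\ge8$. Otherwise, $\alpha_\nu<2\exp(-\nu/4)Z\le64Z/\nu^2$. In both cases,

$$\alpha_\nu\le\frac{4096\,Z}{s\nu^2}.$$

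*Step 3: Summing the losses.* For $\nu>\nu^*$, use $w^\nu$ as a candidate in the definition of $W_{\nu-1}$. By (A.3),

$$W_{\nu-1}\ge W_\nu-\tfrac12(\exp(1)-1)\alpha_\nu\ge W_\nu-\alpha_\nu .$$

Also, $\lim_{\nu\to\infty}W_\nu=\sup_wV(w)\ge\Pi$ by Lemma 2. Hence

$$V(w^{\nu^*})\ge W_{\nu^*}\ge\Pi-\frac{4096\,Z}{s\nu^*}.$$

Let $w=w^{\nu^*}$ and $c_e=x_e^0+w_ep_e$. Lemma 2 and (2) give

$$\mathbb E\,G(c,D)\ge\Pi-\frac{4096\,Z}{s\nu^*}-2sZ\ge\Pi-\frac{200\,Z}{\sqrt{\nu^*}}\ge(1-\epsilon)\Pi .$$

*Step 4: The size of the limits.* By (A.3),

$$\exp(-\nu^*)\,w_ep_e^2=w_e\mathbb ES_e^2\le p_e\,\mathbb EX_e .$$

Thus $c\le x^0+\exp(\nu^*)\,\mathbb EX$. Both $x^0$ and $\mathbb EX/\kappa$ are plans for $l$. Therefore $q=c/\Lambda(\kappa,\epsilon)$ is a plan for $l$. $\square$

**Proof of Theorem 2.** We first analyze the arc sampling for a fixed plan $q$ for $l$. The constraints on $q$ imply $\mathbb E|\mathcal A|\le\eta^{-3}\Lambda(m+n)$.

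Fix $d\ge l$, and let $x$ attain $G(\Lambda q,d)$. Put $\tilde x_e=x_e/\pi_e$ on selected arcs and $\tilde x_e=0$ elsewhere. Write $r_i=d_i$ and $r_j=C_j$. Every arc with $0<\pi_e<1$ satisfies $x_e/\pi_e\le\eta^3r_v$ at both endpoints $v$.

Condition on the selection of an arc $e$. The load of $\tilde x$ at an endpoint $v$ of $e$ then has mean at most $(1+\eta)r_v$ and variance at most $\eta^3r_v^2$. By Chebyshev's inequality, it exceeds $(1+2\eta)r_v$ with probability at most $\eta$. Delete all flow at nodes where this threshold is exceeded, and divide the remaining flow by $1+2\eta$. The result is a plan for $d$ supported on $\mathcal A$, so

$$\mathbb E_{\mathcal A}\,g(\mathcal A,d)\ge\frac{1-2\eta}{1+2\eta}G(\Lambda q,d)\ge(1-4\eta)G(\Lambda q,d). \tag{A.4}$$

Let $q^*$ be the plan from Theorem 1 with accuracy $\eta$. The function $G(\Lambda q^*,\cdot)$ and the $2^{mn}$ functions $g(\mathcal A,\cdot)$ take values in $[0,\kappa\Pi]$ on the support of $D$. By Hoeffding's inequality, all their sample means are within $\eta\Pi$ of their expectations, except with probability at most

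$$2(2^{mn}+1)\exp(-2K\eta^2/\kappa^2)\le0.01 .$$

Condition on samples with this property. The linear program in Algorithm 1 has value at least $(1-2\eta)\Pi$. By (A.4), the sample profit of the output has mean at least $(1-6\eta)\Pi$. Its true expected profit therefore has mean at least $(1-7\eta)\Pi=(1-\epsilon/4)\Pi$.

The shortfall from $\Pi$ is nonnegative, so Markov's inequality shows that it exceeds $\epsilon\Pi$ with probability at most $1/4$. Likewise, $|\mathcal A|$ exceeds the stated bound with probability at most $1/4$. The overall success probability is at least $0.99/2$. $\square$

**Proof of Corollary 1.** (a) We may assume that all $h_i>0$. Let $\bar p_i=\max_jp_{ij}$. Add $h_i$ to the demand of product $i$. Also add a private plant of capacity $h_i$, with margin $\bar p_i$ for this product and zero for all others.

Consider a design in the enlarged system that contains the private arcs, and let $\mathcal A$ be its restriction to the original system. Its profit at $d+h$ is exactly $g(\mathcal A,d)+\sum_i\bar p_ih_i$. This value is attained by filling the private plants. For the reverse inequality, take an optimal dual solution for $g(\mathcal A,d)$ with $y\le\bar p$, and give private plant $i$ the price $\bar p_i-y_i$.

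The enlarged system satisfies Assumption 1 with $\kappa=2$, and its profit is at most $2\sum_i\bar p_ih_i$. Apply Theorem 2 with accuracy $\epsilon/2$, add the private arcs, and restrict to the original system.

(b) Put $h=\kappa l$, $\bar D=D\wedge h$ and $D'=\bar D\vee l$. Let $\mathcal A$ be an $\epsilon$-optimal design for $D'$ from Theorem 2.

The vector $D$ stochastically dominates the vector obtained by independently setting each coordinate of $D'$ to zero with probability $\epsilon$. Discarding the flows of those coordinates shows that

$$\mathbb E\,g(\mathcal A,D)\ge(1-\epsilon)\,\mathbb E\,g(\mathcal A,D')\ge(1-\epsilon)^2\,\mathbb E\,g(\mathcal F,\bar D).$$

Let $y(d)$ be a measurable choice of optimal product prices for $g(\mathcal F,d)$. As a supergradient of a concave function, $y_i(d)$ is nonincreasing in $d_i$. Let $Y_i$ be its value at the vector $\bar D$ with coordinate $i$ replaced by $h_i$. Then $Y_i$ is independent of $D_i$, and duality gives

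$$g(\mathcal F,D)-g(\mathcal F,\bar D)\le\sum_iY_i(D_i-h_i)_+,\qquad g(\mathcal F,\bar D)\ge\sum_iY_i\bar D_i .$$

Since $\mathbb E(D_i-h_i)_+\le\frac{\epsilon}{1-\epsilon}\mathbb E\bar D_i$, taking expectations yields $\mathbb E\,g(\mathcal F,\bar D)\ge(1-\epsilon)\Pi$. Finally, $(1-\epsilon)^3\ge1-3\epsilon$. $\square$

**Proof of Theorem 3.** Let $\mathcal H$ be the set of arcs with margin $P_H$, and let $f(\mathcal B,d)$ be the maximum sales using an arc set $\mathcal B$. Every design satisfies

$$g(\mathcal A,d)\le P_L\min\Big\{\sum_id_i,\sum_jC_j\Big\}+(P_H-P_L)f(\mathcal A\cap\mathcal H,d).$$

Equality holds for $\mathcal F$, since a maximum flow on $\mathcal H$ can be completed using the remaining demand and capacity. Consequently,

$$g(\mathcal F,d)-g(\mathcal A,d)\ge(P_H-P_L)\big(f(\mathcal H,d)-f(\mathcal A\cap\mathcal H,d)\big). \tag{A.5}$$

*Step 1: The system.* Let $r\ge144$ be an integer and put $\delta=1/(2r)$. The *sites* are the $N=(2r)^r$ points of $\{\pm\frac12,\pm\frac32,\dots,\pm(r-\frac12)\}^r$. Let $\zeta_1,\dots,\zeta_r$ be independent uniform signs. The system has the following nodes.

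- Each site $a$ has a plant of capacity $1$ and a product with deterministic demand $d_a=1+2\delta\,|\{k:a_k>0\}|$.
- For each $k\le r$ and each site $a$ with $a_k>0$, there is a *shared plant* $(k,a)$ of capacity $4\delta$. For fixed $k$, these plants have total capacity $B=N/r$.
- For each $k\le r$, there is a *large product* with a private plant of capacity $B_0=B/(\kappa-1)$. Its demand is $B_0$ if $\zeta_k=-1$ and $B_0+B=\kappa B_0$ if $\zeta_k=1$.

The set $\mathcal H$ joins site product $a$ to site plant $a'$ whenever $\|a-a'\|_\infty\le1$. It joins shared plant $(k,a)$ to site product $a$ and to large product $k$. It also joins each large product to its private plant. All other margins equal $P_L$.

Assumption 1 holds. There are at most $rN$ nodes, and total demand is at most $K_0N$, where $K_0=2+\kappa/(\kappa-1)$.

Let each large product use its private plant and, when $\zeta_k=1$, all its shared plants. Let the remaining shared plants serve their site products. The demand left at site $a$ is

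$$R(a)=1+2\delta\sum_{k:a_k>0}\zeta_k=1+H(a)+\beta\in[0,2],$$

where $H(a)=\delta\sum_k\zeta_k\operatorname{sgn}(a_k)$ and $\beta=\delta\sum_k\zeta_k$. Below, $\operatorname{avg}$ denotes the uniform average over sites for fixed $\zeta$.

*Step 2: The arcs of $\mathcal H$ serve almost all demand.* In one dimension, put mass $1+\delta\operatorname{sgn}(t)$ at each point $t$. Across the gap centered at the integer $j$, move mass $\delta(r-|j|)$ one step to the left. No point sends more than $1/2\le1-\delta$, and every point ends with mass $1$. Reflection gives such a transport for the masses $1-\delta\operatorname{sgn}(t)$.

The product of these transports moves the masses

$$\mu(a)=\prod_k\big(1+\delta\zeta_k\operatorname{sgn}(a_k)\big)$$

to unit masses, changing each coordinate by at most one. The site plants can therefore serve the demands $\mu(a)$ through $\mathcal H$.

Products of distinct sets of coordinate signs are orthonormal, so

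$$\operatorname{avg}(\mu-1-H)^2=(1+\delta^2)^r-1-r\delta^2\le(r\delta^2)^2 .$$

The demand that $\mathcal H$ leaves unserved is thus at most

$$\sum_a\big(R(a)-\mu(a)\big)_+\le N\Big(|\beta|+\frac1{4r}\Big). \tag{A.6}$$

*Step 3: A dual bound for an arbitrary design.* Call an arc of $\mathcal H$ between sites $a$ and $a'$ *aligned* if $|\zeta\cdot(a-a')|>r/24$. Let $Y$ be the number of aligned arcs in $\mathcal A$. Hoeffding's inequality gives

$$\mathbb EY\le2|\mathcal A|\exp(-r/1152).$$

Put $\psi(a)=\frac12\big(1+\sin(r^{-3/2}\,\zeta\cdot a)\big)$, and assign dual prices as follows.

- Site product $a$ has price $1-\psi(a)$.
- Site plant $a$ has price $\psi(a)+1/(48\sqrt r)$ plus the number of aligned arcs of $\mathcal A$ incident to it.
- If $\zeta_k=1$, large product $k$ has price $0$, and its private and shared plants have price $1$.
- If $\zeta_k=-1$, large product $k$ has price $1$, its private plant has price $0$, and shared plant $(k,a)$ has price $\psi(a)$.

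Across an unaligned site arc, $\psi$ changes by at most $1/(48\sqrt r)$. The two prices on every arc of $\mathcal A\cap\mathcal H$ therefore sum to at least one. The dual objective equals

$$\text{total demand}-\sum_a\psi(a)\big(R(a)-1\big)+\frac N{48\sqrt r}+Y, \tag{A.7}$$

and it bounds $f(\mathcal A\cap\mathcal H,D)$ from above.

Let $t$ be a uniform coordinate of a site, so that $\mathbb E|t|=r/2$ and $\mathbb Et^2\le r^2/3$. Use the symmetry and independence of the coordinates, together with $\sin x\ge5x/6$ on $[0,1]$ and $\cos x\ge1-x^2/2$. We obtain

$$\operatorname{avg}(\psi H)=\frac{\delta r}2\,\mathbb E\sin\big(r^{-3/2}|t|\big)\,\big(\mathbb E\cos(r^{-3/2}t)\big)^{r-1}\ge\frac14\cdot\frac5{12\sqrt r}\cdot\frac56\ge\frac1{12\sqrt r}.$$

Also, $\operatorname{avg}\psi=1/2$. Combining (A.6) and (A.7) gives

$$f(\mathcal H,D)-f(\mathcal A\cap\mathcal H,D)\ge N\Big(\frac1{16\sqrt r}-\frac32|\beta|-\frac1{4r}\Big)-Y .$$

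*Step 4: Taking expectations.* On the event $|\sum_k\zeta_k|\le\sqrt r/36$, the expression in parentheses is at least $1/(48\sqrt r)$. By the central limit theorem, the probability of this event tends to a number greater than $0.022$. It therefore exceeds $1/50$ for large $r$. The difference in sales is always nonnegative, so

$$\mathbb E\big[f(\mathcal H,D)-f(\mathcal A\cap\mathcal H,D)\big]\ge\frac N{2400\sqrt r}-2|\mathcal A|\exp(-r/1152). \tag{A.8}$$

Put $c_1=(P_H-P_L)/(4800K_0P_H)$, and let $r$ be the largest integer below $(c_1/\epsilon)^2$. We have $\Pi\le P_HK_0N$. If $|\mathcal A|\le N\exp(r/1152)/(9600\sqrt r)$, then (A.5) and (A.8) show that the relative loss is at least $c_1/\sqrt r>\epsilon$. Every $\epsilon$-optimal design therefore satisfies

$$|\mathcal A|\ge(m+n)\frac{\exp(r/1152)}{9600\,r^{3/2}}\ge(m+n)\exp(c/\epsilon^2)$$

for a suitable $c>0$ and all sufficiently small $\epsilon$.

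To obtain arbitrarily large systems, take independent copies with margin $P_L$ between copies. Summing (A.8) over the copies gives the same conclusion. $\square$

**Proof of Proposition 2.** A matching is *induced* if the graph has no other edge between its endpoints. Fischer et al. (2002) show that there are constants $a_0,a_1>0$ with the following property. For infinitely many $N$, some bipartite graph with sides $U$ and $W$ of size $N$ contains $t\ge N^{a_1/\ln\ln N}$ edge-disjoint induced matchings, each of size at least $a_0N$.

Make each vertex of $U$ a product with a private plant of capacity $1$. Make each vertex of $W$ a plant of capacity $2$ with a private product. Let $\mathcal H$ consist of the graph edges and the private arcs, and give all other arcs margin $P_L$. Then $m=n=2N$ and $\Pi\le3NP_H$.

Choose one of the $t$ matchings, $M$, uniformly at random, and let $U_M$ and $W_M$ be its sets of endpoints. Give demand $2$ to the products in $U_M$ and to the private products of $W\setminus W_M$. Give demand $1$ to all other products. The private arcs and $M$ together serve all demand.

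The products with demand $2$ have total demand $2N$. Because $M$ is induced, their neighbors in $\mathcal A\cap\mathcal H$ have total capacity at most

$$|M|+2(N-|M|)+2|\mathcal A\cap M| .$$

Thus $\mathcal A\cap\mathcal H$ leaves at least $|M|-2|\mathcal A\cap M|$ units unserved. If $|\mathcal A|\le a_0Nt/4$, the mean of this quantity is at least $a_0N/2$. By (A.5), the relative loss is at least

$$\epsilon_0=\frac{a_0(P_H-P_L)}{6P_H}.$$

For large $N$, we have $a_0Nt/4\ge n^{1+c/\ln\ln n}$ with $c=a_1/2$. The worst-case statement follows because some demand outcome has a profit ratio no larger than the ratio of the expectations. $\square$
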